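# Domatic partitions of Euclidean nearest-neighbor graphs: the worst case in every dimension, up to constant factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distributed service is cut into components, and each network site stores one of them. We ask how many components can be placed so that every site finds all of them within one hop of the $k$-nearest-neighbor graph. For sites in $\mathbb R^d$ with Euclidean distances, we determine the worst-case answer up to absolute constant factors. It is $k+1$ on the line, $\Theta(k)$ in the plane, and $\Theta(1+k/(d+\log k))$ for every $d\ge3$. Allocations of these sizes can be found in expected polynomial time. The three-dimensional example builds on known lower bounds for $\varepsilon$-nets. The planar bound follows from a new coloring theorem. If each of finitely many disks contains at least $h\ge2$ points of a finite planar set, and each point lies in at most $\exp(ch/\ln h)$ disks, then the points can be split into at least $ch$ classes that each meet every disk. Here $c>0$ is an absolute constant. By a known construction, the overlap condition is optimal up to a factor $O(\log h)$ in the exponent.

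**Keywords:** network locality, domatic partition, nearest-neighbor graph, polychromatic coloring, lower bound

## 1. Introduction

A service that is too large for one site can be divided into components and spread over a network. Each site then fetches the components it lacks, preferably from its nearest neighbors. Leblet, Li, Simon and Yuan [1] formalized this task as a multi-site placement problem and connected it to domination in graphs. Join every site to its $k$ nearest sites. A component is available everywhere in one hop exactly when the sites storing it form a dominating set. The largest number of components that can be placed in this way is therefore the *domatic number* of the $k$-nearest graph.

Two parts of [1] lead to the question studied here. First, the analysis of the approximation algorithm shows that $k+1$ components can always be made available within three hops [1, Lemma 3]. Second, the heuristic of [1, Section 5.1] aims at the same number of components within one hop. That section leaves open the polynomial-time construction of domatic partitions with more than three classes in $k$-nearest graphs. The heuristic avoids the question by adding edges to the graph, and its variants are compared on sites in the Euclidean plane.

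We determine how far a one-hop guarantee can go when distances are Euclidean. The following table gives the number of components that can be guaranteed on every network of more than $k$ sites. The implied constants do not depend on $d$, on $k$ or on the number of sites.

| Dimension | Components available in one hop | Statement |
|---|---|---|
| $d=1$ | $k+1$ | Proposition 2 |
| $d=2$ | $\Theta(k)$ | Theorem 12 |
| $d\ge3$ | $\Theta\bigl(1+k/(d+\log k)\bigr)$ | Theorem 7 |

Thus a service with $q$ components needs neighborhoods of size $\Theta(q)$ in the plane, and of size $\Theta(q\log q)$ in every fixed higher dimension. In $\mathbb R^3$, the target of the domatic heuristic can be out of reach by a logarithmic factor, whatever algorithm is used. The loss is specific to one hop: two hops give $\Theta(k)$ components in every fixed dimension. All these guarantees are algorithmic, which answers the question of [1] for Euclidean networks when $k$ is large in terms of $d$.

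The main technical contribution is the planar bound. To our knowledge, the best previous guarantee was $\Omega(k/\log k)$, from the local lemma. We remove the logarithm for all families of disks whose overlap is bounded by a nearly exponential function of their size (Theorem 11).

Section 2 discusses earlier work, and Section 3 gives definitions and elementary guarantees. Section 4 constructs the worst-case networks. Section 5 presents the planar algorithm.

## 2. Related Works

The metric placement problem has constant-factor approximations for the total access cost [2] and for the maximum access distance [3]. These bound the distance to a component, but not the number of sites lying within that distance. Acharya, Kumar and Cadambe [4] characterize, through a graph coloring condition, the networks in which every site can find $k+1$ components among itself and its $k$ nearest sites. We ask how many components remain possible when this ideal allocation does not exist.

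Large minimum degree alone does not force a domatic number above two [5]. Feige, Halldórsson, Kortsarz and Srinivasan [6] proved the lower bound $(1-o(1))\delta/\ln\Delta$ for graphs of minimum degree $\delta$ and maximum degree $\Delta$. Bollobás, Pritchard, Rothvoß and Scott [7] treated the corresponding problem for set systems. Our guarantee for $d\ge3$ is a direct application of their local lemma method. For unit disk graphs, Pandit, Pemmaraju and Varadarajan [8] gave a constant-factor approximation of the domatic number, and Chuet et al. [9, Problem 1] ask for a bound linear in $\delta$. Theorem 12 implies such a bound, although in view of [8] we claim no priority for that special case. Nearest-neighbor disks, unlike unit disks, can have arbitrarily different radii.

Lower bounds for $\varepsilon$-nets limit the number of disjoint hitting sets, as Pach and Tardos point out [10]. Section 4.1 uses a binary form of their rectangle system. A recent preprint [11] obtains the logarithmic $\varepsilon$-net lower bound for balls in $\mathbb R^3$ tangent to a common line. Our example uses the same kind of configuration, and we claim no new result on $\varepsilon$-nets. In our problem the centers of the balls are themselves sites, which store components and affect the neighborhoods. We therefore give coordinates and a complete proof.

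For disks in the plane, quasi-uniform sampling gives hitting sets of small weight. The method is due to Varadarajan [12] and was sharpened by Chan, Grant, Könemann and Sharpe [13]. It yields *fractional* packings of hitting sets, as noted in [7]. Integral packings can behave very differently. Pach and Pálvölgyi [14] construct at most $4^h$ disks, each containing $h$ points of a planar set, for which no two disjoint hitting sets exist. Section 5 obtains an integral packing of linear size when the overlap is at most $\exp(ch/\ln h)$. It combines [13] with an ordering idea from [12], a standard exponential potential, and a decomposition in the style of Alon, Ding, Oporowski and Vertigan [15].

## 3. Problem Analysis

Let $k\ge1$. A *network* is a finite set $P\subset\mathbb R^d$ of more than $k$ sites. To make nearest neighbors unambiguous, we require all pairwise distances to be distinct. Let $N_k[v]$ consist of $v$ and its $k$ nearest other sites. As in [1, Section 5.1], the graph $G_k(P)$ joins distinct sites $u,v$ when $u\in N_k[v]$ or $v\in N_k[u]$.

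A set of vertices is *dominating* if every vertex belongs to it or has a neighbor in it. A *domatic partition* is a partition of the vertices into dominating sets, and $\operatorname{dom}(G)$ is the largest number of classes in such a partition. Define
$$D_d(k)=\min_{P\subset\mathbb R^d}\operatorname{dom}(G_k(P)),$$
where $P$ ranges over networks.

An allocation $\varphi:P\to\{1,\dots,q\}$ is *$k$-local* if every set $N_k[v]$ contains all $q$ components. Let $D^*_d(k)$ be the largest $q$ for which every network in $\mathbb R^d$ has a $k$-local allocation. The classes of such an allocation are dominating, and a network may have only $k+1$ sites. Hence
$$1\le D_d^*(k)\le D_d(k)\le k+1.$$
We prove our guarantees for $D_d^*$ and our limitations for $D_d$, so the results hold for both. Both quantities are nonincreasing in $d$.

We use the symmetric local lemma in the following form. Suppose that bad events are determined by independent variables. If each has probability at most $p$ and shares variables with at most $b$ events, itself included, and $epb\le1$, then all of them can be avoided. In our applications, the algorithm of Moser and Tardos [16] does so in expected polynomial time. Running times refer to rational input coordinates. Irrational weights and probabilities may be replaced by close rational approximations.

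### 3.1. Overlap of Neighborhoods

Put $\kappa_2=6$, and $\kappa_d=5^d$ for $d\ne2$. The space around any point $u$ can be divided into at most $\kappa_d$ cones of angular diameter at most $60^\circ$. In general dimension, such cones come from a $1/2$-net of the unit sphere. If two other sites $v,v'$ lie in the same cone at a site $u$, the law of cosines and the distinctness of distances give
$$|v-v'|<\max\{|v-u|,|v'-u|\}.\tag{1}$$
The following consequence is well known.

**Lemma 1.** *Every site of a network in $\mathbb R^d$ belongs to at most $\kappa_dk+1$ of the sets $N_k[v]$.*

PROOF. Suppose that one cone at $u$ contains $k+1$ sites $v\ne u$ with $u\in N_k[v]$. By (1), the one farthest from $u$ is closer to each of the other $k$ than it is to $u$. Then $u$ is not among its $k$ nearest sites, a contradiction. $\square$

### 3.2. First Guarantees

**Proposition 2.** *The following hold, and the allocations can be found in expected polynomial time.*

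1. $D_1^*(k)=D_1(k)=k+1$.
2. $D_d^*(k)\ge\bigl\lfloor (k+1)/\ln\bigl(e\kappa_d(k+1)^3\bigr)\bigr\rfloor$.
3. *In every network in $\mathbb R^d$, at least $\lfloor(k+1)/(\kappa_d+1)\rfloor$ components can be made available to every site within two hops of $G_k$.*

PROOF. On the line, each $N_k[v]$ consists of $k+1$ consecutive sites. Allocating $k+1$ components cyclically proves the first statement.

For the second, let $q$ be the stated value, and assume $q\ge1$. Allocate components independently and uniformly. A given neighborhood misses some component with probability at most
$$q\,e^{-(k+1)/q}\le\frac1{e\kappa_d(k+1)^2}.$$
By Lemma 1, it meets at most $\kappa_d(k+1)^2$ neighborhoods. The local lemma applies.

For the third, let $r(v)$ be the distance from $v$ to its $k$th nearest site. Process the sites by nondecreasing $r(v)$, and select $v$ if $N_k[v]$ contains no site selected earlier. At the end, every neighborhood contains a selected site.

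Suppose that $v$ is selected before $v'$, that a third site $u$ lies in $N_k[v]\cap N_k[v']$, and that $v,v'$ lie in the same cone at $u$. Then (1) gives $|v-v'|<r(v')$, contradicting the selection of $v'$. Each site thus lies in at most $\kappa_d+1$ neighborhoods of selected sites. By Hall's theorem, these neighborhoods have pairwise disjoint subsets of size $\lfloor(k+1)/(\kappa_d+1)\rfloor$. Place all components in each subset, and complete the allocation arbitrarily. $\square$

## 4. Worst-Case Networks

We now show that the second guarantee has the right order for every $d\ge3$. Both examples have two kinds of sites, called *providers* and *clients*. These names only describe their role in the proof. Every site stores one component.

### 4.1. Three Dimensions

Fix an integer $L\ge1$. An *element* is a pair $(x,i)$ with $x\in\{0,1\}^L$ and $1\le i\le L$. A *query* is a pair $(s,t)$ of strings in $\{0,1\}^L$. The query *contains* $(x,i)$ if
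$$s_j=x_j\ \text{ for all } j\le i,\qquad t_j=x_j\ \text{ for all } j\ge i.$$
It contains exactly one element for each index $i$ with $s_i=t_i$, and no others. Call a query *heavy* if it contains at least $L/2$ elements. The next lemma is a version of the bound of Pach and Tardos [10].

**Lemma 3.** *A set of elements that meets every heavy query has more than $L2^L/4$ members.*

PROOF. Let $S$ have at most $L2^L/4$ members. For each $i$, define a map $\pi_i$ on strings as follows. Let $z'$ be $z$ with bit $i$ flipped. Put $\pi_i(z)=z'$ if $(z,i)\in S$ or $(z',i)\in S$, and put $\pi_i(z)=z$ otherwise. Each $\pi_i$ is a permutation.

Starting from a string $t$, set $z^0=t$, $z^i=\pi_i(z^{i-1})$ and $s=z^L$. Then $z^i=(s_1,\dots,s_i,t_{i+1},\dots,t_L)$. The query $(s,t)$ contains precisely the elements $(z^i,i)$ for which step $i$ made no flip. None of these is in $S$.

As $t$ ranges over all strings, so does $z^{i-1}$. The total number of flips over all starting strings is therefore at most $2|S|$. Some starting string has at most $2|S|/2^L\le L/2$ flips. Its query is heavy and avoids $S$. $\square$

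**Lemma 4.** *There are points $p_{x,i}$ and $c_{s,t}$ in $\mathbb R^3$, with $|p_{x,i}|<1/10$ and $|c_{s,t}|\ge1$, such that $|p_{x,i}-c_{s,t}|<1$ if $(s,t)$ contains $(x,i)$, and $|p_{x,i}-c_{s,t}|>1$ otherwise.*

PROOF. For a small $\lambda>0$, put
$$a_i(x)=\sum_{j\le i}x_j\lambda^{2j},\qquad \theta(t)=2^{-L}\sum_{j=1}^L t_j2^{j-1}\in[0,1).$$
Fix an element $(x,i)$. The strings $t$ that agree with $x$ from position $i$ onward give $2^{i-1}$ consecutive multiples of $2^{-L}$ as values of $\theta$. Let $\psi$ be the average of these values, and let $\delta=2^{i-2-L}$. These strings satisfy $|\theta(t)-\psi|<\delta$. All other strings satisfy $\delta<|\theta(t)-\psi|<1$.

Set $\xi=\lambda^{2i+1}$ and $\rho=\xi^2/(2\cos\delta)$, and define
$$p_{x,i}=\bigl(a_i(x)+\xi,\ \rho\cos\psi,\ \rho\sin\psi\bigr),\qquad c_{s,t}=\bigl(a_L(s),\ \cos\theta(t),\ \sin\theta(t)\bigr).$$
Expanding the squared distance gives
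$$\frac{|p_{x,i}-c_{s,t}|^2-1}{\xi^2}=\left(\frac{a_L(s)-a_i(x)}{\xi}-1\right)^2+\frac{\xi^2}{4\cos^2\delta}-\frac{\cos(\theta(t)-\psi)}{\cos\delta}.\tag{2}$$

Let $\lambda\to0$. If $s$ and $x$ first differ at a position $j\le i$, then $|a_L(s)-a_i(x)|\ge\lambda^{2j}/2$ for small $\lambda$, so (2) tends to $+\infty$. Otherwise $a_L(s)-a_i(x)=O(\lambda^{2i+2})$, and (2) tends to
$$1-\frac{\cos(\theta(t)-\psi)}{\cos\delta}.$$
This limit is negative if $t$ agrees with $x$ from position $i$ onward, and positive otherwise.

There are finitely many elements and queries, and every $p_{x,i}$ tends to the origin. A sufficiently small $\lambda$ therefore meets all requirements. $\square$

**Theorem 5.** *As $k\to\infty$, we have $D_3(k)\le(16+o(1))\,k/\log_2k$. The bound is witnessed by networks of $O(k^{3/2})$ sites.*

PROOF. Place $\mu=\lceil2k/L\rceil$ providers at each point $p_{x,i}$, and one client at $c_{s,t}$ for each heavy query. Move the sites slightly, so that all pairwise distances become distinct and the strict inequalities of Lemma 4 persist.

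There are more than $k$ providers, and each is closer to all providers than to any client. So the $k$ nearest sites of a provider are providers. Each client has at least $\mu L/2\ge k$ providers at distance less than 1, so its $k$ nearest sites are all at distance less than 1. Consequently, every neighbor of a client in $G_k$ is either another client or a provider whose element belongs to the client's query.

Consider a domatic partition. At most $4^L$ classes contain a client. In any other class, the elements of the providers meet every heavy query. By Lemma 3, such a class has more than $L2^L/4$ providers. There are $\mu L2^L$ providers in total, so
$$\operatorname{dom}(G_k)\le4^L+4\mu\le4^L+\frac{8k}{L}+4.$$
Taking $L=\bigl\lfloor\frac12\log_2\bigl(k/(\log_2k)^2\bigr)\bigr\rfloor$ proves the bound. The number of sites is at most $\mu L2^L+4^L=O(k^{3/2})$. $\square$

### 4.2. High Dimensions

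In the previous example, there are too few clients to supply many components. In high dimension we can use exponentially many clients, because we can keep them out of one another's neighborhoods.

**Lemma 6.** *Let $d\ge1300$ and $m=\lfloor d/65\rfloor$. For every $k\ge1$, we have $D_d(k)\le5200\lceil k/m\rceil$.*

PROOF. Let $I=\{1,\dots,65m\}$ and $t=\lfloor m/20\rfloor\ge m/40$. The number of $t$-subsets of $I$ is at most
$$(65em/t)^t\le(1300e)^{m/20}<2^m.$$
For each such subset $T$, independently choose a uniformly random $m$-subset $A_T$ of $I\setminus T$. Since $|I\setminus T|\ge64m$, for $T\ne T'$ we have
$$\Pr\bigl[|A_T\cap A_{T'}|\ge m/2\bigr]\le2^m64^{-m/2}=4^{-m}.$$
By the union bound, we can fix a choice in which all these intersections have size less than $m/2$.

Place $\mu=\lceil k/m\rceil$ providers at each unit vector $e_j$ with $j\in I$. For each $T$, place one client at the characteristic vector of $A_T$. The squared distances are:

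- at most 2 between two providers;
- $m-1$ between client $T$ and a provider at $e_j$ with $j\in A_T$;
- $m+1$ between client $T$ and any other provider;
- more than $m$ between two clients.

Perturb the sites slightly to make all distances distinct. Since $m\mu\ge k$, the $k$ nearest sites of client $T$ are providers with indices in $A_T$. The $k$ nearest sites of a provider are providers. Thus client $T$ is adjacent only to providers with indices in $A_T$.

Consider a domatic partition with $q\ge2$ classes. Suppose that two classes together contain at most $t$ providers, and choose $T$ containing all their indices. Client $T$ has no neighbor in either class and belongs to at most one of them, which is a contradiction.

The two classes with fewest providers therefore contain more than $t$ providers together. They contain at most $2\cdot65m\mu/q$. Hence $q<130m\mu/t\le5200\mu$. $\square$

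**Theorem 7.** *There are absolute constants $c_1,c_2>0$ such that, for all $d\ge3$ and $k\ge1$,*
$$c_1\left(1+\frac{k}{d+\ln k}\right)\le D_d^*(k)\le D_d(k)\le c_2\left(1+\frac{k}{d+\ln k}\right).$$

PROOF. The first inequality follows from Proposition 2(2) and $D_d^*(k)\ge1$. Lemma 6 gives $D_d(k)=O(1+k/d)$, and for $d<1300$ the same estimate follows from $D_d(k)\le k+1$. This proves the last inequality when $d\ge\ln k$. When $d<\ln k$, use $D_d(k)\le D_3(k)$ and Theorem 5. $\square$

## 5. Allocation Algorithm in the Plane

We now show that no analogue of Theorem 5 exists in the plane. A *disk set* of a finite planar set $P$ is the intersection of $P$ with a closed disk. A *hitting set* of a family is a set meeting all its members. Families may contain repeated members. Throughout Lemmas 8–10, no three points are collinear and no four are cocircular.

We use five published results.

**(A)** [13] There is an absolute constant $\gamma$ with the following property. Let $R$ be a finite planar set with nonnegative weights $w$. Any family of disk sets of $R$, each of size at least $t>0$, has a hitting set $S\subseteq R$ with $w(S)\le\gamma w(R)/t$. It can be found in expected polynomial time. This is the constant-factor rounding of [13], applied to the fractional solution that gives every point the value $1/t$.

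**(B)** [17] A planar set of $n$ points has $O(nh^2)$ distinct disk sets of size at most $h$.

**(C)** (See [18].) The Delaunay graph of $P$ is planar and connected, and every nonempty disk set induces a connected subgraph of it.

**(D)** [19] A planar graph in which all vertices are within distance $r$ of one vertex has a tree decomposition with bags of size at most $3r+2$.

**(E)** [20, 21] Suppose that a graph has maximum degree at most $\Delta\ge1$ and a tree decomposition with bags of size at most $b$. Then its vertices can be two-colored so that every monochromatic connected subgraph has at most $9b\Delta$ vertices. This follows by two-coloring the forest of a tree-partition.

The constructions in (D) and (E) take polynomial time, the latter when the decomposition is given.

### 5.1. Placing One Component

The algorithm places the components one after another. Each placement must meet every disk set without using up too many sites of any of them. Result (A) controls this consumption on average. We need the following stronger, exponential estimate. Put $\beta=64\gamma+4$.

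**Lemma 8.** *Let $h$ be a sufficiently large integer, and let $B=1280\ln h$. Let $\mathcal E$ be a family of disk sets of a finite planar set $U$, with $h/2\le|E|\le h$ for all $E\in\mathcal E$. For any positive weights $w_E$, one can find in expected polynomial time a hitting set $S\subseteq U$ such that*
$$\sum_{E\in\mathcal E}w_E\,e^{|S\cap E|/B}\le\left(1+\frac\beta B\right)\sum_{E\in\mathcal E}w_E.$$

PROOF. Write $\ell=\ln h$, $b=B/2=640\ell$ and $J=\lceil\log_2h\rceil\le2\ell$.

*Ordering the points.* By (B), every nonempty $X\subseteq U$ has a point that lies in $O(h^3)$ disk sets of $X$ of size at most $h$. For large $h$ this number is at most $h^4$. Starting from $X=U$, put such a point last, remove it, and repeat. The resulting order has the following property:

(∗) For each $p\in U$, the sets $E\in\mathcal E$ containing $p$ have at most $h^4$ distinct prefixes $\{y\in E:y\le p\}$.

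For each $E$, let $E_0$ consist of its first $\lceil h/4\rceil$ points. Let $E_1,\dots,E_J$ be the next $J$ consecutive blocks, each with $\lfloor h/(9\ell)\rfloor\ge h/(10\ell)$ points. These blocks fit, because $h/4+1+2h/9\le h/2$.

*Sampling and repair.* Form $R\subseteq U$ by including each point with probability $b/h$. For $1\le j\le J$, form $R_j\subseteq U$ by including each point with probability $2^{j-J}$. All choices are independent, and $R_J=U$.

Call $E$ *poor* if $|E_0\cap R|<b/8$. The expectation of $|E_0\cap R|$ is at least $b/4$, so the Chernoff bound gives
$$\Pr[E\text{ is poor}]\le e^{-b/32}=h^{-20}.$$
For each poor $E$, take the least $j\ge1$ with $E_j\cap R_j\ne\emptyset$, and choose the first point of this intersection. We call it a *repair of level $j$*. Let $F$ be the set of all repairs. Then $F$ meets every poor set.

*The effect on one set.* Fix $E\in\mathcal E$. Let $A_0$ be the event $|R\cap E|>B$. For $j\ge1$, let $A_j$ be the event that $E$ contains a repair of level $j$, chosen for any member of $\mathcal E$. Put $\sigma_0=0$, and $\sigma_j=h2^{j-J}$ for $j\ge1$. We claim that
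$$\Pr[A_j]\le2h^{-15}e^{-\sigma_j/(20\ell)}\qquad(0\le j\le J).\tag{3}$$

For $j=0$, the Chernoff bound gives $\Pr[A_0]\le e^{-b/3}$, which suffices.

Suppose that $j\ge1$ and that $p\in E$ is a repair of level $j$ for $E'$. Then $p\in E'_j$, so the prefix of $E'$ ending at $p$ determines $E'_0,\dots,E'_{j-1}$. By (∗), there are at most $h^5$ possibilities for $p$ together with this prefix. For each of them, $E'$ must be poor, which has probability at most $h^{-20}$. Since $\sigma_1\le2$, this proves (3) for $j=1$. For $j\ge2$, the block $E'_{j-1}$ must also avoid $R_{j-1}$. That event is independent of $R$ and has probability at most
$$\exp\left(-2^{j-1-J}\cdot\frac{h}{10\ell}\right)=e^{-\sigma_j/(20\ell)}.$$
The union bound proves (3).

Now define
$$Y_j=|R\cap E|+\sum_{i=1}^j|R_i\cap E|,\qquad W_E=\sum_{j=0}^J\mathbf 1_{A_j}\,e^{Y_j/B}.$$
The variable $Y_j$ is a sum of independent indicators, with mean at most $b+2\sigma_j$. Using $e^x\le1+2x$ on $[0,1]$, we obtain
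$$\mathbb E\,e^{2Y_j/B}\le e^{4(b+2\sigma_j)/B}=e^{2+\sigma_j/(160\ell)}.$$
By (3) and the Cauchy–Schwarz inequality, each term of $W_E$ has expectation at most $\sqrt{2e^2h^{-15}}\le4h^{-7}$. Hence, for large $h$,
$$\mathbb E\,W_E\le4(J+1)h^{-7}\le1/B.\tag{4}$$

For every $S_0\subseteq R$, the set $S=S_0\cup F$ satisfies
$$e^{|S\cap E|/B}\le1+\frac{2|S_0\cap E|}{B}+W_E.\tag{5}$$
Indeed, if no $A_j$ occurs, then $|S\cap E|=|S_0\cap E|\le B$, and we use $e^x\le1+2x$. Otherwise, let $j$ be the largest index for which $A_j$ occurs. Then $|S\cap E|\le Y_j$, so the left side is at most $W_E$.

*Hitting the remaining sets.* Let $\Phi=\sum_Ew_E$. Give each point the weight $w(p)=\sum_{E\ni p}w_E$. Then $w(U)\le h\Phi$, so $\mathbb E\,w(R)\le b\Phi$. By (4) and Markov's inequality, with probability at least $1/2$ we have both
$$w(R)\le4b\Phi\qquad\text{and}\qquad\sum_Ew_EW_E\le4\Phi/B.$$
Repeat the sampling until both hold.

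Every set that is not poor has at least $b/8$ points in $R$. By (A), these sets have a hitting set $S_0\subseteq R$ with
$$\sum_{E\in\mathcal E}w_E|S_0\cap E|=w(S_0)\le32\gamma\Phi.$$
The set $S=S_0\cup F$ meets every member of $\mathcal E$. Multiplying (5) by $w_E$ and summing gives the bound $\Phi+64\gamma\Phi/B+4\Phi/B$, as required. $\square$

### 5.2. Placing Many Components

**Lemma 9.** *Let $h$ be a sufficiently large integer. Consider $M\ge1$ disk sets of a finite planar set, each of size $h$. If $5120\ln h\cdot\ln M\le h$, then $\lfloor h/(4\beta)\rfloor$ pairwise disjoint hitting sets can be found in expected polynomial time.*

PROOF. Let $U$ be the set of points not yet used, and let $u_E=|E\setminus U|$. As long as every $u_E\le h/2$, apply Lemma 8 to the sets $E\cap U$ with weights $e^{u_E/B}$. Remove the resulting hitting set from $U$.

The potential $\sum_Ee^{u_E/B}$ starts at $M$, and each round multiplies it by at most $e^{\beta/B}$. After $t\le h/(4\beta)$ rounds, every $E$ therefore satisfies
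$$u_E\le B\ln M+\beta t\le h/4+h/4.$$
By induction, all the required rounds can be performed. $\square$

### 5.3. Networks of Arbitrary Size

Lemma 9 depends on the total number of sets. We remove this dependence by splitting the family into small parts. The *intersection graph* of a family joins two members when they share a point. Its connected components are called *clusters*.

**Lemma 10.** *Let $\mathcal E$ be a family of disk sets of $P$, each of size $h$, and suppose that every point lies in at most $\Delta$ members. In polynomial time, $\mathcal E$ can be split into four subfamilies whose clusters have at most $72h^2\Delta^2$ members each.*

PROOF. Run a breadth-first search in the Delaunay graph of $P$, and number its layers from zero. By (C), each $E\in\mathcal E$ lies within $h$ consecutive layers. Put $E$ in the group $\mathcal F_j$ if the first layer it meets has its number in $[jh,(j+1)h)$. All members of $\mathcal F_j$ lie in the layers numbered in $[jh,(j+2)h)$. In particular, members of $\mathcal F_j$ and $\mathcal F_{j'}$ are disjoint when $|j-j'|\ge2$.

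Fix $j$. Delete the layers numbered $(j+2)h$ or more. If $j>0$, contract the layers numbered less than $jh$, which induce a connected subgraph, to one vertex. The result is planar, and all its vertices are within distance $2h$ of one vertex. By (D), the subgraph induced by the $2h$ retained layers has a tree decomposition with bags of size at most $6h+2\le8h$.

Replace each bag by the members of $\mathcal F_j$ that meet it. Each member induces a connected subgraph, so the bags meeting it form a subtree. Two intersecting members occur together in some bag. We have thus obtained a tree decomposition of the intersection graph of $\mathcal F_j$, with bags of size at most $8h\Delta$.

This graph has maximum degree at most $h\Delta$. By (E), it has a two-coloring whose monochromatic connected subgraphs have at most $72h^2\Delta^2$ vertices. Classify each $E$ by this color and by the parity of $j$. $\square$

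Algorithm 1 combines these steps. Its input is a family $\mathcal E$ of disk sets of $P$, each of size $h$.

> **Algorithm 1: Allocation in the plane**
>
> 1. Split $\mathcal E$ into $\mathcal E_1,\dots,\mathcal E_4$ by Lemma 10.
> 2. Split $P$ into $P_1,\dots,P_4$ so that $|E\cap P_i|\ge h/8$ for every $i$ and every $E\in\mathcal E_i$.
> 3. For each $i$ and each cluster of $\mathcal E_i$, shrink its disks to contain exactly $h'=\lceil h/8\rceil$ points of $P_i$. Use Lemma 9 to find disjoint hitting sets within the union of these sets of points.
> 4. Allocate component $t$ to the $t$-th hitting set of every cluster, and component 1 to all unused points.

**Theorem 11.** *There is an absolute constant $c>0$ with the following property. Let $h\ge2$ be an integer and $P$ a finite planar set. Consider finitely many disks, each containing at least $h$ points of $P$, such that every point of $P$ lies in at most $\exp(ch/\ln h)$ of them. Then $P$ can be colored with at least $ch$ colors so that every disk contains every color. Such a coloring can be found in expected polynomial time.*

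PROOF. We take $c\le10^{-5}$. It suffices to treat $h$ above an absolute constant: after decreasing $c$, one color settles the smaller values.

Enlarge the disks slightly, without changing the points they contain, so that no point lies on a boundary. Perturb $P$ into general position, with distinct distances from each disk center and with the same incidences. Then shrink each disk about its center until it contains exactly $h$ points. Every point now lies in at most $\Delta=\exp(ch/\ln h)$ disk sets. We verify the steps of Algorithm 1.

For step 2, assign each point independently and uniformly to one of the four parts. For $E\in\mathcal E_i$, the probability that $|E\cap P_i|<h/8$ is at most $e^{-h/32}$. Each such event shares variables with at most $h\Delta$ events. For large $h$ we have $e\cdot h\Delta\cdot e^{-h/32}\le1$, so the local lemma gives the required partition.

In step 3, a cluster has $M\le72h^2\Delta^2$ members. For large $h$,
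$$5120\ln h'\cdot\ln M\le10240\,ch+O(\ln^2h)\le h/8\le h'.$$
Lemma 9 therefore gives each cluster $q=\lfloor h'/(4\beta)\rfloor$ disjoint hitting sets.

Clusters of different subfamilies use different parts $P_i$. Distinct clusters of the same subfamily have disjoint unions. Hence step 4 is well defined, and every disk receives all $q$ colors. Finally, $q\ge h/(64\beta)$ for large $h$, so it suffices to take $c\le1/(64\beta)$. $\square$

With $4^h$ in place of $\exp(ch/\ln h)$, even two colors can be impossible [14]. The exponent in Theorem 11 is thus optimal up to a factor $O(\log h)$.

**Theorem 12.** *There is an absolute constant $c_3>0$ such that, for all $k\ge1$,*
$$c_3k\le D_2^*(k)\le D_2(k)\le k+1.$$
*For every planar network, a $k$-local allocation of at least $c_3k$ components can be found in expected polynomial time.*

PROOF. Each $N_k[v]$ is a disk set of size $h=k+1$. By Lemma 1, every site lies in at most $6k+1$ of these sets. Theorem 11 applies once $k$ exceeds an absolute constant. For smaller $k$, one component suffices if $c_3$ is small enough. $\square$

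Two consequences follow. First, $G_k(P)$ has at most $k|P|$ edges, so it has a vertex of degree at most $2k$, and its domatic number is at most $2k+1$. Algorithm 1 therefore approximates the domatic number of $G_k(P)$ within a constant factor for every planar network $P$.

Second, consider a unit disk graph of minimum degree $\delta\ge1$. After a small enlargement of the distance threshold and a small perturbation, which leave the graph unchanged, its vertices form a network $P$. The graph contains $G_\delta(P)$, so its domatic number is at least $c_3\delta$.

## 6. Summary and Conclusions

We have determined, up to absolute constant factors, how many components a Euclidean $k$-nearest graph is guaranteed to deliver in one hop. In the plane, the three hops of [1, Lemma 3] can be reduced to one while keeping a constant fraction of the components. In every fixed dimension $d\ge3$, two hops keep a constant fraction, whereas one hop keeps only a $\Theta(1/\log k)$ fraction in the worst case. These statements require every site to be served. They are not lower bounds on the approximation ratio for the total access cost.

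Two questions remain. Our planar constant is very small, and its best value is unknown. It is also open whether Theorem 11 holds with overlap $\exp(ch)$, which would match the construction of [14] up to the constant in the exponent.
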